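# A Staircase Law for Accuracy, Chattering and Fuel in Precision Formation Keeping

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much thruster activity a deterministic causal controller needs to hold a position tolerance under worst-case bounded disturbances and sensor noise. Activity, measured by fuel or by total variation of the input, may exceed $\rho$ times that of a clairvoyant benchmark by a residual rate $\beta$. For the double integrator and the Clohessy–Wiltshire equations, any positive noise bound forces $\beta>0$, for every tolerance and every $\rho$. For large $\rho$ and sufficiently slow orbital dynamics, the least $\beta$ is determined up to constant factors. It is a power of $\rho$ whose exponent jumps at equally spaced tolerances, the jump points being excluded. A sampled adaptive controller with bounded thrust attains it. For the double integrator and large $\rho$, the least $\beta$ decays exponentially in the tolerance, whereas linear time-invariant feedback achieves at best polynomial decay.

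## 1. Introduction

Space interferometers must hold their geometry for long periods with small thrusters. Their controllers are therefore judged on accuracy, on fuel, and on chattering of the thrust command. This paper studies which combinations of these quantities are achievable at all.

### 1.1. Mission Context

Mancini, Tataru, Satoh and Capello [1] designed an adaptive boundary-layer sliding mode controller for the SILVIA formation [2]. They measure chattering by the total variation of the input. Their simulations show that thinning the layer eventually increases this variation sharply, and they conclude that adaptation gives performance unavailable with constant gains. This raises the question of how much adaptation of any kind can achieve.

Boundary layers [3], state-dependent layers [4] and higher-order sliding modes are the standard remedies for chattering. Their merits have been analysed for particular controller families [5, 6, 7]. Limits valid for all causal algorithms are known for sampled-data accuracy [8] and for differentiation in bounded noise [9], but they do not concern input variation. Minimum-variation control of the double integrator has been studied offline [10]. Competitive control [11, 12] compares causal and clairvoyant controllers under quadratic or strongly convex costs, without a hard tolerance. Online tracking [13] has a hard tolerance and counts updates. I know of no earlier result giving the optimal trade-off between accuracy and input variation under noise.

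### 1.2. Proposed Control Framework and Main Contributions

Let $D$ bound the disturbance and $\nu$ the noise. The controller must keep the error within $E$. The benchmark knows the disturbance in advance and keeps the error within $\epsilon\ge0$; for $\epsilon=0$ it simply cancels the disturbance. Put $\sigma=\nu+\epsilon>0$ and $x=(E-\nu)/\sigma$. For second-order dynamics starting from rest, the results are as follows.

1. **Chattering cannot be eliminated.** For the double integrator and two circular-orbit models, no causal controller with bounded error has input variation at most a constant multiple of the benchmark's plus a constant. The same holds for fuel (Theorem 2).
2. **The residual rate follows a staircase.** Let $x>0$ be non-integer and $\lfloor x\rfloor=2k+i$, with $i\in\{0,1\}$. For large $\rho$ and an orbital rate below an explicit threshold, the least residual rates have the orders
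$$D^{3/2}\sigma^{-1/2}\rho^{-(3k+i)/2}\quad\text{(chattering)},\qquad D\rho^{-\lfloor x\rfloor}\quad\text{(fuel)}.$$
One sampled controller attains both trade-off curves (Theorem 4 and Proposition 2).
3. **Adaptation gives an exponential gain.** For the double integrator and large $x$ and $\rho$, the least chattering rate is $D^{3/2}\sigma^{-1/2}\rho^{-(3/4+o(1))x}$. Linear time-invariant feedback requires at least $\pi^{-1}\nu(D/2E)^{3/2}$ (Theorem 4 and Proposition 1).

The proofs cover arbitrary relative degree. The controller uses two known ideas: selecting the longest window compatible with a polynomial model [14, 15, 9], and keeping a model until the data refute it [16]. Indistinguishable disturbances are also a standard tool [8, 9]. The new elements are a multiscale adversary and a cascade of layers that matches it at every step of the staircase.

Section 2 states the model. Section 3 proves the lower bounds and analyses the controller. Section 4 derives the trade-off laws, and Section 5 concludes.

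## 2. Spacecraft Relative Dynamics

Let $q\in\mathbb R^3$ be the tracking error, and let $|\cdot|$ denote the maximum norm and its induced matrix norm. Consider
$$\mathcal Dq:=q^{(r)}-\mathcal Aq=u+d,\qquad \mathcal Aq=\sum_{l=0}^{r-1}\big(A_l(t)q\big)^{(l)},\qquad y=q+\eta. \tag{1}$$

**Hypothesis 1.** The matrices $A_l$ are smooth, and $|A_l^{(l')}|\le n^{r-l+l'}$ for $0\le l'\le l+1$ and some $n\ge0$. The disturbance is measurable with $|d|\le D$, where $D>0$, and $|\eta|\le\nu$. The plant starts from rest, and all signals vanish for $t<0$.

The case $n=0$ is the integrator chain. In orbit, $r=2$ and $n$ is of the order of the orbital rate $n_c$.

**Remark 1.** With a disturbance added, the port-Hamiltonian error system of [1] reads $\dot{\bar q}=\mathcal T\bar p$, $\dot{\bar p}=\bar u+d$, where $\dot{\mathcal T}=\mathcal T\omega_c^\times$. Setting $q=\mathcal T^\top\bar q$ and $u=\bar u$ gives (1) with $A_1=-\omega_c^\times$ and $A_0=0$. The Clohessy–Wiltshire equations are also of the form (1), with
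$$\mathcal Dq=\big(\ddot q_1-2n_c\dot q_2-3n_c^2q_1,\ \ \ddot q_2+2n_c\dot q_1,\ \ \ddot q_3+n_c^2q_3\big). \tag{2}$$

Define the fuel and the chattering on an interval $I$ by
$$J_r(u;I)=\sum_{a=1}^3\int_I|u_a|\,dt,\qquad J_{r+1}(u;I)=\sum_{a=1}^3\operatorname{Var}_I u_a .$$
Throughout, $m\in\{r,r+1\}$ and $m\ge2$. We write $J_m(u;T)$ when $I=(-\infty,T]$. The benchmark is
$$J_m^\star(d;T)=\inf\big\{J_m(v;T):\ |\mathcal D^{-1}(v+d)|\le\epsilon\ \text{on }[0,T]\big\},$$
where $\mathcal D^{-1}$ denotes the response from rest.

A *controller* is a deterministic causal rule producing $u$ from $y$, such that the closed loop has a unique solution on every $[0,T]$. It *achieves* $(E,\rho,\beta)$, with $\beta\ge0$, if there is $b<\infty$ such that
$$|q(T)|\le E,\qquad J_m(u;T)\le\rho J_m^\star(d;T)+\beta T+b \tag{3}$$
for all admissible $d,\eta$ and all $T\ge0$. Thus $\rho J_m^\star$ pays for the activity that the disturbance calls for, and $\beta$ measures the excess. Let $\beta_m(E,\rho)$ be the infimum of the achievable $\beta$, and set
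$$\sigma=\nu+\epsilon>0,\qquad K=(D/\sigma)^{1/r},\qquad x=(E-\nu)/\sigma .$$

On short intervals, the orbital terms are a small perturbation.

**Lemma 1.** *If $H^{(r)}=\mathcal Aq$ on an interval $I$ with $n|I|\le2$, then $H$ is within $C_r\,n|I|\sup_I|q|$ of a polynomial of degree less than $r$ on $I$.*

*Proof.* Up to such a polynomial, $H$ is the sum of the $(r-l)$-fold integrals of $A_lq$ from the left end of $I$. The $l$-th term is at most $(n|I|)^{r-l}\sup_I|q|$. ∎

## 3. Control Methodology

This section first treats linear feedback, then all causal controllers, and finally constructs a controller matching the lower bound. We fix $\theta\in(0,1)$ and write a nonnegative integer $N$ as $N=2k+i$, with $i\in\{0,1\}$. Unless stated otherwise, positive constants $c,C$ depend only on $r$ and $\theta$. In particular, they do not depend on $N$.

### 3.1. Preliminaries

**Proposition 1.** *Let $n=0$. If a finite-dimensional, internally stabilizing, linear time-invariant controller achieves $(E,\rho,\beta)$, then*
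$$\beta\ge\frac{\nu}{\pi}\Big(\frac{D}{2E}\Big)^{m/r}.$$

*Proof.* Let $\Theta$ be the first diagonal entry of the complementary sensitivity at the frequency $\Omega=(D/2E)^{1/r}$. The disturbance $D\cos\Omega t$ on the first axis produces the steady error amplitude $|1-\Theta|D\Omega^{-r}\le E$. Hence $|\Theta|\ge1/2$.

Now take $d=0$, so that $J_m^\star=0$, and apply the noise $\nu\sin\Omega t$ on that axis. The steady amplitude of $u_1$ is at least $\nu\Omega^r/2$, so its cost per unit time is at least $\nu\Omega^m/\pi$. ∎

### 3.2. Lower Bounds for All Causal Controllers

The adversary constructs a signal $f$, which the controller sees, and a signal $g$, which the benchmark follows. It keeps $|f-g|\le\sigma$. A controller that waits for evidence of motion in $g$ falls further behind at each of a sequence of shrinking time scales.

Fix a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. A *ramp* of height $h$ and duration $\tau$ is a time translate of $h\chi(t/\tau)$. Given $\tau_*>0$, $\lambda\ge2$, $R\ge4$ and $\alpha>0$, put
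$$\tau_j=\lambda^{k+1-j}\tau_*\quad(1\le j\le k+1),\qquad L=R\lambda^i\tau_1 .$$

Let $X$ and $V$ be scalar functions depending causally on $f$. Both $f$ and $g$ vanish until time $\tau_*$, after which the following round is repeated.

- **Waiting, of length $L$.** Keep $f=0$ until the end $t_0$ of this period. Choose $\varsigma=\pm1$ with $\varsigma X(t_0)\le0$. During the period, $g$ ramps to $\varsigma i\sigma$.
- **Phase $j=1,\dots,k+1$, of length $2\tau_j$.** In the first half, $g$ is constant and $f$ ramps to $\varsigma(i+2j-1)\sigma$. In the second half, $f$ is constant. Call the phase *costly* if the variation of $V$ from the start of the round to the end of the phase is at least $\alpha\sigma\tau_j^{1-m}$. If it is costly, or if $j=k+1$, keep $g$ constant in the second half and go to the return. Otherwise, $g$ ramps to $\varsigma(i+2j)\sigma$ in the second half.
- **Return, of length $L$.** Both signals ramp to zero.

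Choosing $g$ retrospectively is legitimate because $X$ and $V$ depend only on $f$. Each round lasts at most $3L$. Since $N+1\le2L/\tau_*$, we have
$$|f-g|\le\sigma,\qquad |f|,|g|\le(N+1)\sigma,\qquad |f^{(l)}|,|g^{(l)}|\le C_l\sigma\tau_*^{-l}\quad(l\ge1). \tag{4}$$
Let $\Gamma(T)$ be the sum of $|h|\tau^{1-m}$ over the ramps of $g$ completed by time $T$.

**Lemma 2.** *There are $R$ and $\alpha$, depending only on $m$ and $\theta$, with the following property. Suppose that:*

*(i) $|X-f|\le(1-\theta)(N+1)\sigma$ for $t\ge\tau_*$;*

*(ii) on each interval of length at most $2L$, $X$ is within $\theta(N+1)\sigma/4$ of an $(m-1)$-fold primitive of $V$ plus a constant, the constant being added to $V$;*

*(iii) $\operatorname{Var}_{[0,T]}V\le\rho'\Gamma(T)+\beta T+b$ at the end $T$ of every round.*

*If $\lambda^{m-1}\ge16\rho'/\alpha$, then $\beta\ge\alpha\sigma\tau_1^{1-m}/(6L)$.*

*Proof.* We first show that every round has a costly phase. Suppose that one does not, and let $t_e\le t_0+4\tau_1$ be the end of its phase $k+1$. Then $|V-V(t_0)|\le\alpha\sigma\tau_j^{1-m}$ during phase $j$. The bound for $j=1$ also holds during the waiting period.

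Let $Z$ be the primitive given by (ii) on $[t_0-R\tau_1,t_e]$. Taylor's formula gives
$$Z(t)=Q(t)+\int_{t_0}^t\frac{(t-s)^{m-2}}{(m-2)!}\big(V(s)-V(t_0)\big)\,ds,\qquad\deg Q<m .$$
On $[t_0-R\tau_1,t_0]$ we have $|Z|\le(N+1)\sigma$, and the integral is at most $\alpha R^{m-1}\sigma$ in absolute value. If $\alpha\le R^{1-m}$, then $|Q|\le2(N+1)\sigma$ there. Equivalence of norms on polynomials yields
$$|Q(t_e)-Q(t_0)|\le C_m(N+1)\sigma/R .$$

For $s$ in phase $j$ we have $t_e-s\le4\tau_j$. Each phase therefore contributes at most $4^{m-1}\alpha\sigma$ to the integral at $t_e$. Choosing $R$ large and then $\alpha$ small gives $|Z(t_e)-Z(t_0)|<\theta(N+1)\sigma/2$. By (ii), $\varsigma X(t_e)<\theta(N+1)\sigma$. This contradicts (i), since $\varsigma f(t_e)=(N+1)\sigma$.

Now consider a round whose costly phase is $j$. If $j=1$, it increases $\Gamma$ by $2i\sigma L^{1-m}\le2\sigma(\lambda\tau_1)^{1-m}$. If $j\ge2$, the increase is at most
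$$2\sigma\sum_{l<j}\tau_l^{1-m}+2j\sigma L^{1-m}\le8\sigma\tau_{j-1}^{1-m}=8\sigma(\lambda\tau_j)^{1-m}.$$
In both cases, $\operatorname{Var}V-\rho'\Gamma$ increases by at least $\alpha\sigma\tau_j^{1-m}/2\ge\alpha\sigma\tau_1^{1-m}/2$. Rounds last at most $3L$, so the claim follows from (iii) as the number of rounds tends to infinity. ∎

The lemma applies to any controller, with no restriction on its memory or thrust.

**Theorem 1.** *There are $c,C>0$ such that, for $\rho\ge1$ and $\lambda=C\rho^{1/(m-1)}$, the conditions*
$$x\le(1-\theta)(N+1),\qquad n\le cK\lambda^{-(k+i)}$$
*imply*
$$\beta_m(E,\rho)\ge c\,\sigma K^m\lambda^{-(km+i)} .$$

*Proof.* Let a controller achieve $(E,\rho,\beta)$. Put $\xi=\mathcal D^{-1}u$, and let $\mathbf e$ be the first unit vector. For a smooth $w$ vanishing for $t\le0$, take
$$d=-\mathcal Dw,\qquad\eta=w-f\mathbf e .$$
Then $q=\xi-w$ and $y=\xi-f\mathbf e$. By uniqueness, $u$ is the same for every admissible $w$, and it depends causally on $f$.

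Set $X=\xi_1$. Set $V=u_1$ if $m=r+1$, and $V=\int_0^tu_1$ if $m=r$. Choose $\tau_*=C'/K$ with $C'$ large. The condition on $n$ makes $nL$ as small as needed. By (4), the three choices
$$w_\pm=\big(f\pm\nu\chi(t/\tau_*)\big)\mathbf e,\qquad w_0=\Big(g+\frac\epsilon\sigma(f-g)\Big)\mathbf e$$
all satisfy $|d|\le D$ and $|\eta|\le\nu$.

The accuracy guarantee for $w_\pm$ gives $|X-f\mp\nu|\le E$ for $t\ge\tau_*$. Hence $|X-f|\le E-\nu$, which implies (i). It also gives $|\xi|\le2(N+2)\sigma$. Since $\xi^{(r)}=u+\mathcal A\xi$, Lemma 1 gives (ii).

For $w_0$, the input $v=\mathcal D(g\mathbf e)$ leaves the error $g\mathbf e-w_0$, of norm at most $\epsilon$. At the end of a round,
$$J_m^\star(d;T)\le C\sum_{l=0}^m n^{m-l}\int_0^T|g^{(l)}|\,dt\le C\,\Gamma(T).$$
Indeed, a ramp contributes at most $C|h|\tau^{1-l}$ to the integral for $l\ge1$, and at most $3L|h|$ for $l=0$, while $n\tau\le nL\le1$. Thus (iii) holds with $\rho'=C\rho$.

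Lemma 2 gives $\beta\ge c\sigma\tau_1^{-m}\lambda^{-i}$, and $\tau_1=C'\lambda^k/K$. ∎

For circular orbits, the residual rate is positive whatever the orbital rate.

**Theorem 2.** *One has $\beta_m(E,\rho)>0$ for all finite $E$ and $\rho$ in each of the following cases:*

*(a) the integrator chain;*

*(b) the error system of [1] with $\omega_c=(0,0,n_c)$ constant;*

*(c) the Clohessy–Wiltshire equations (2).*

*Proof.* We may assume $\rho\ge1$. Case (a) is Theorem 1 with $N$ large. In case (b), the third axis is a decoupled double integrator, and the same proof applies on that axis.

In case (c), define $\iota\varphi=(-2\dot\varphi/(3n_c),\varphi,0)$ for scalar $\varphi$. Then
$$\mathcal D\iota\varphi=\big(-2\varphi^{(3)}/(3n_c),\,-\ddot\varphi/3,\,0\big).$$
Repeat the preceding construction with $\iota\varphi$ in place of $\varphi\mathbf e$, and with $\tau_*$ a large multiple of $\max(1/K,1/n_c)$. By (4), $|\iota(f-g)|\le\sigma$, and both $w=\iota f$ and $w=\iota(g+\epsilon(f-g)/\sigma)$ are admissible. The first gives $|\xi-\iota f|\le E$. The second, with $v=\mathcal D\iota g$, gives $J_m^\star\le C\Gamma$.

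Let $\kappa$ be a fixed smooth probability density on $[0,1]$, rescaled to $[0,1/n_c]$. Put
$$X=\kappa*\big(\xi_2-2\dot\xi_1/n_c\big),\qquad V=X^{(m-1)} .$$
Moving the derivative onto $\kappa$ and using (4) shows that $|X-f|\le C(E+\sigma)$, with $C$ independent of $N$. Thus (i) holds for $\theta=1/2$ and $N$ large, and (ii) is immediate.

Finally, (2) gives
$$\ddot X=-3\,\kappa*u_2-(2/n_c)\,\dot\kappa*u_1 .$$
Hence $\operatorname{Var}_{[0,T]}V\le CJ_m(u;T)$, which proves (iii). Lemma 2 with $\lambda$ large completes the proof. ∎

**Remark 2.** In these constructions $d$ and $\eta$ are smooth, and $\dot d,\dot\eta\to0$ uniformly as $\tau_*\to\infty$. Theorem 2 therefore persists under any positive Lipschitz bound on $d$. It also persists if velocity is measured with any positive error bound.

### 3.3. Boundary Layers with Adaptive Bandwidth

The controller uses a cascade of smoothing layers. Each layer is bypassed when the data show that it is too slow.

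Take the sampling period as the time unit. Let $\nabla$ be the backward difference and $\mathcal P$ the polynomials of degree less than $m$. Let $B$ be the $(r+1)$-fold convolution of $\mathbf 1_{[0,1)}$, and define
$$\mathcal S\zeta(t)=\sum_{a\in\mathbb Z}\zeta(a)B(t-a).$$
We use three standard B-spline facts [17]. The operator $\mathcal S$ averages samples from $[t-r-1,t]$ with nonnegative weights. It satisfies $(\mathcal S\zeta)^{(r)}(t)=\nabla^r\zeta(\lfloor t\rfloor)$ almost everywhere. On polynomials of degree at most $r$, it acts as continuous convolution with $B$.

**Lemma 3.** *For each $\delta\in(0,1/2)$ there is a power of two $\tau_*\ge4m$ with the following properties. For every integer $\tau\ge\tau_*$ there is a sequence $\phi$, supported in $[0,\tau]$, such that*
$$\|\phi\|_1\le1+\delta,\qquad\|\nabla^l\phi\|_1\le C_{r,\delta}\,\tau^{-l}\ \ (1\le l\le m),\qquad\phi*p=p\ \ (p\in\mathcal P).$$
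*There is also a sequence $\psi$ of sum one, with the same support and bounds for $\tau=\tau_*$, such that $\mathcal S(\psi*p)=p$ for $p\in\mathcal P$.*

*Proof.* Fix a nonzero smooth $\varphi\ge0$ compactly supported in $(0,1)$, and a small $\gamma>0$. Normalize the sequence $\varphi(a/(\gamma\tau))$ to have sum one. Its moments of orders $1,\dots,m-1$ in the variable $a/\tau$ lie in $[0,\gamma]$.

Add $\tau^{-1}\varphi(a/\tau)\pi(a/\tau)$, with $\pi\in\mathcal P$, to give these moments any prescribed values in $[-\gamma,\gamma]$ while keeping the sum. The matrix of this linear system converges to a positive definite Gram matrix as $\tau\to\infty$. Hence $\pi$ has coefficients $O(\gamma)$. Choosing $\gamma$ small and then $\tau_*$ large gives the norm bound, and smoothness gives the difference bounds.

For $\phi$, prescribe zero moments. Inverting convolution with $B$ on $\mathcal P$ requires unscaled moments $c_l$ depending only on $r$. For $\psi$, prescribe $c_l\tau_*^{-l}$, which lies in $[-\gamma,\gamma]$ for large $\tau_*$. ∎

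Fix $\delta$ as a sufficiently small absolute multiple of $\theta$. Choose the sampling period so that, in these units,
$$D(2\tau_*)^r=\delta\sigma/2. \tag{5}$$
The physical sampling period is then a constant multiple of $1/K$. Let $\lambda\ge4$ be a power of two, and put
$$\tau_j=\lambda^{k+1-j}\tau_*\quad(0\le j\le k+1),\qquad L=\lambda^i\tau_1 .$$
For $1\le j\le k$, let $\phi_j$ be the filter of Lemma 3 at scale $\tau_j$.

The controller acts on each axis separately. It computes $Z$ from $Z^{(r)}=u$ and forms $f(t)=Z(t)-y(t)$ at integer times. A *window* is a closed interval with integer endpoints. It is *flat* if some $p\in\mathcal P$ satisfies $|f-p|\le(1+\delta)\sigma$ at all its samples. Flatness is a linear feasibility problem in $m$ variables.

**Tracker.** Store a polynomial, initially zero. If it differs from $f(t)$ by more than $(1+2\delta)\sigma$ at the sample $t$, perform a *reset*. Find the largest power of two $s\le L$ for which $[t-s,t]$ is flat, and store a polynomial witnessing this. The value $s=1$ always qualifies. Call $s$ the *scale* of the reset. Let $P(t)$ be the value at $t$ of the polynomial stored after this step, so that
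$$|P-f|\le(1+2\delta)\sigma. \tag{6}$$

**Alarms.** For $1\le j\le k$, set $a_j(t)=0$ if the window $[(\lfloor t/\tau_j\rfloor-2)\tau_j,\,t]$ is flat, and $a_j(t)=1$ otherwise. These windows have lengths in $[2\tau_j,3\tau_j)$. The alarm is nondecreasing on each block $[a\tau_j,(a+1)\tau_j)$.

**Cascade.** Set $z_0=f$ if $i=0$, and $z_0=P$ if $i=1$. Then compute
$$z_j=\phi_j*z_{j-1}+a_j\,(P-\phi_j*P),\qquad\zeta=\psi*z_k,\qquad u(t)=\nabla^r\zeta(\lfloor t\rfloor). \tag{7}$$

This is a causal zero-order-hold law, with $Z=\mathcal S\zeta$. It does not use the matrices $A_l$.

**Theorem 3.** *There are $c,C>0$ such that, if $\lambda\ge C$ and $(N+1)n\le cK\lambda^{-(k+i)}$, the controller (7) guarantees*
$$|q|\le\nu+\big(N+\theta(N+1)\big)\sigma,\qquad|u|\le CD,$$
$$J_m(u;T)\le C\lambda^{m-1}J_m^\star(d;T)+C\sigma K^m\lambda^{-(km+i)}T+C\sigma K^{m-1}.$$

*Proof.* Put $\Phi_k=\psi$ and $\Phi_{j-1}=\phi_j*\Phi_j$. Each $\Phi_j$ has sum one. It and its differences up to order $m$ are supported in $[0,2\tau_{j+1}]$. Moreover,
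$$\|\Phi_{j-1}-\phi_j\|_1\le2\tau_{j+1}\|\Phi_j\|_1\|\nabla\phi_j\|_1\le C\|\Phi_j\|_1/\lambda .$$
For large $\lambda$, backward induction gives
$$\|\Phi_j\|_1\le1+2\delta,\qquad\|\nabla^l\Phi_j\|_1\le C\tau_{j+1}^{-l}\quad(1\le l\le m). \tag{8}$$

*1. Accuracy.* Expanding (7) gives
$$\zeta-\psi*f=\Phi_0*(z_0-f)+\sum_{j=1}^k\Phi_j*\Delta_j,\qquad\Delta_j=\phi_j*f-f+a_j(P-\phi_j*P). \tag{9}$$
If $a_j(t)=0$, flatness and polynomial reproduction give $|\Delta_j(t)|\le(2+\delta)(1+\delta)\sigma$. If $a_j(t)=1$, then $\Delta_j=(P-f)-\phi_j*(P-f)$ at $t$, and (6) applies. In both cases $|\Delta_j|\le2(1+2\delta)^2\sigma$. Also $|z_0-f|\le i(1+2\delta)\sigma$. Therefore
$$|\zeta-\psi*f|\le(1+2\delta)^3N\sigma .$$

Let $w=Z-q$ and $q_{\max}=\sup_{t\le T}|q|$. Then $f=w-\eta$ and $w^{(r)}=-d-\mathcal Aq$. By (5) and Lemma 1, on intervals of length $2\tau_*$ in $(-\infty,T]$, the function $w$ is within $\delta\sigma/2+Cn\tau_*q_{\max}$ of a polynomial of degree less than $r$. Since
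$$q=\mathcal S(\zeta-\psi*f)-\mathcal S(\psi*\eta)+\big[\mathcal S(\psi*w)-w\big],$$
we obtain
$$q_{\max}\le(1+2\delta)^3N\sigma+(1+\delta)\nu+2\delta\sigma+Cn\tau_*q_{\max}.$$
The assumption on $n$ makes $Cn\tau_*\le\delta$. Our choice of $\delta$ then gives the accuracy bound. In particular, $|q|\le2(N+1)\sigma$.

*2. Flat windows and thrust.* The assumption on $n$ makes $(N+1)nL$ as small as needed. The approximation of $w$ now shows that every window of length at most $2\tau_*$ is flat, with a witness of degree less than $r$. Every reset thus has scale at least $\tau_*$. Applying $\nabla^r$ to (9) and using (8) gives
$$|u|\le C\sigma\sum_{j=0}^k\tau_{j+1}^{-r}\le CD .$$

Fix $v$ such that $q^\star=\mathcal D^{-1}(v+d)$ satisfies $|q^\star|\le\epsilon$ on $[0,T]$. Then
$$f=(w+q^\star)-q^\star-\eta,\qquad(w+q^\star)^{(r)}=v+\mathcal A(q^\star-q).$$
By Lemma 1 and Taylor's formula, every window $I\subset(-\infty,T]$ with $|I|\le3L$ satisfies
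$$\min_{p\in\mathcal P}\max_{I\cap\mathbb Z}|f-p|\le(1+\delta/2)\sigma+|I|^{m-1}J_m(v;I). \tag{10}$$
A non-flat window therefore has $J_m(v;I)\ge\delta\sigma|I|^{1-m}/2$.

Scan the non-flat windows in $(-\infty,T]$ of length at most $3L$ in order of increasing length. Keep each one that is disjoint from those already kept. Let $M(s)$ count the kept windows of length at most $s$. Below, all sums over $s$ run through powers of two. Disjointness and $m\ge2$ give
$$\sigma\sum_{s\le L}s^{1-m}M(3s)\le C\sigma\sum_{I\text{ kept}}|I|^{1-m}\le CJ_m(v;T). \tag{11}$$

Each scanned window meets a kept window of no greater length. Consequently, for $s\le3L$, the right endpoints of the non-flat windows of length at most $s$ are covered by $M(s)$ intervals of length $2s$.

*3. Number of resets.* For a power of two $s\ge\tau_*$, an interval of length $s/2$ contains at most $C$ resets of scale at least $s$. To prove this, let $t_1<t_2<\cdots$ be these resets and $p_1,p_2,\dots$ their polynomials.

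All the polynomials fit $f$ on $[t_1-s/2,t_1]$. Lagrange interpolation at $m$ evenly spaced samples gives $|p_a-p_1|\le C\sigma$ on $[t_1,t_1+s/2]$. For $a<a'$, the polynomial $p_a$ is discarded at some time in $(t_a,t_{a'}]$. At that time it differs from $f$ by more than $(1+2\delta)\sigma$, while $p_{a'}$ differs by at most $(1+\delta)\sigma$. The polynomials are thus $\delta\sigma$-separated in a ball of radius $C\sigma$ of an $m$-dimensional normed space. This bounds their number.

A reset at $t$ of scale $s<L$ has $[t-2s,t]$ non-flat. By Step 2, there are at most $CM(2s)$ such resets up to time $T$. For $1-i\le j\le k$, the number of resets of scale less than $\tau_j$ is therefore at most $CG_j$, where
$$G_j=\sum_{s\le\tau_j}M(3s).$$

*4. Pointwise cost.* For an integer $t$, let $\ell$ be the largest $j\in\{1,\dots,k\}$ such that $a_j$ is nonzero somewhere in $[t-2\tau_{j+1},t]$. Set $\ell=0$ if there is none. Call $\ell$ the *level* of $t$, and put $I_t=[t-2\tau_{\ell+1},t]$.

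Define $W_0=P-z_0$ and $W_j=(1-a_j)(P-\phi_j*P)$. Flatness and (6) give $|W_j|\le C\sigma$. Alarms above level $\ell$ do not contribute to $\nabla^m\zeta(t)$, so (7) telescopes to
$$\nabla^m\zeta(t)=(\nabla^m\Phi_\ell*P)(t)-\sum_{j=0}^{\ell}(\nabla^m\Phi_j*W_j)(t). \tag{12}$$

The window $I_t$ is flat. This follows from $a_{\ell+1}(t)=0$ if $\ell<k$, and from Step 2 if $\ell=k$. Hence $P$ is within $C\sigma$ of an element of $\mathcal P$ on $I_t$. By (8),
$$|\nabla^m\zeta(t)|\le C\sigma\tau_{\ell+1}^{-m}. \tag{13}$$

Suppose that $\ell\ge1$ and that $I_t$ contains neither a reset nor a switch of $a_\ell$. Then $P$ is a polynomial and $W_\ell=0$ on $I_t$. Only the terms $j<\ell$ remain in (12), so
$$|\nabla^m\zeta(t)|\le C\sigma\tau_\ell^{-m}. \tag{14}$$
If $\ell=0$, $i=1$ and $I_t$ contains no reset, then $\nabla^m\zeta(t)=0$.

*5. Summation.* The cost on this axis is at most $\sum_{t\le T}|\nabla^m\zeta(t)|$.

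Fix $j\ge1$. By Step 2, the times $t\le T$ with $a_j(t)=1$ are covered by $M(3\tau_j)$ intervals of length $6\tau_j$. Enlarge each by $\tau_j$ on both sides. The resulting set contains $I_t$ for every $t\le T$ of level $j$. It contains at most $C\tau_jM(3\tau_j)$ samples and at most $CM(3\tau_j)$ switches of $a_j$. By Step 3, it contains at most $CG_j$ resets up to time $T$.

Each reset or switch lies in $I_t$ for at most $2\tau_{j+1}+1$ times $t$ of level $j$. Use (13) at those times and (14) at the others. Level $j$ then costs at most
$$C\sigma\tau_{j+1}^{1-m}G_j+C\sigma\tau_j^{1-m}M(3\tau_j)\le C\lambda^{m-1}\sigma\tau_j^{1-m}G_j .$$

If $i=0$, level zero costs at most $C\sigma\tau_1^{-m}(T+1)$ by (13). If $i=1$, Step 3 bounds the total number of resets by $C(1+T/\tau_0+G_0)$. Level zero then costs at most
$$C\sigma\tau_1^{1-m}(1+T/\tau_0)+C\lambda^{m-1}\sigma\tau_0^{1-m}G_0 .$$

Finally, exchanging the sums and using (11) gives
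$$\sigma\sum_{j=1-i}^k\tau_j^{1-m}G_j\le2\sigma\sum_{s\le L}s^{1-m}M(3s)\le CJ_m(v;T).$$
Add the three axes, take the infimum over $v$, and restore physical units, in which $\tau_1$ is a constant multiple of $\lambda^k/K$. ∎

**Remark 3.** The law in [1] raises the sliding slope once the error is small, because it is designed for capture with limited thrust. The law (7) addresses the subsequent keeping phase and adapts in the opposite direction. It uses high bandwidth only when a slow model has been refuted.

## 4. Trade-off Results

### 4.1. The Staircase Law

The lower and upper bounds have the same exponents and the same thresholds.

**Theorem 4.** *Assume Hypothesis 1.*

*(a) Let $x>0$ be non-integer, with $\lfloor x\rfloor=2k+i$. There are $c,C,\rho_0>0$, depending only on $r$ and $x$, such that $\rho\ge\rho_0$ and $n\le cK\rho^{-(k+i)/(m-1)}$ imply*
$$c\,\sigma K^m\rho^{-\frac{km+i}{m-1}}\le\beta_m(E,\rho)\le C\,\sigma K^m\rho^{-\frac{km+i}{m-1}} .$$

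*(b) Let $n=0$. For every $\gamma\in(0,1)$ there are $x_0,\rho_0$, depending only on $r$ and $\gamma$, such that for all $x\ge x_0$ and $\rho\ge\rho_0$,*
$$(1-\gamma)\frac{m\,x\log\rho}{2(m-1)}\le\log\frac{\sigma K^m}{\beta_m(E,\rho)}\le(1+\gamma)\frac{m\,x\log\rho}{2(m-1)} .$$

*In both parts, the upper bound on $\beta_m$ is achieved by (7), with $|u|$ at most a constant multiple of $D$.*

*Proof.* In Theorem 3, take the largest power of two $\lambda$ with $C\lambda^{m-1}\le\rho$. The values of $\lambda$ in Theorems 1 and 3 are then both within constant factors of $\rho^{1/(m-1)}$.

For (a), put $N=\lfloor x\rfloor$ and choose $\theta$ so that
$$N+\theta(N+1)\le x\le(1-\theta)(N+1).$$
Both theorems apply.

For (b), fix a small $\theta$. In Theorem 1, take the least even $N$ with $x\le(1-\theta)(N+1)$. In Theorem 3, take the largest even $N$ with $N+\theta(N+1)\le x$. In both cases,
$$km+i=\frac{mN}2,\qquad N=(1+O(\theta))x+O(1),\qquad\log\lambda=\frac{\log\rho}{m-1}+O_{r,\theta}(1).$$
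The constants in the two theorems are independent of $N$, so taking logarithms proves the claim. ∎

Table 1 lists the first steps for a spacecraft. With the benchmark $\epsilon=0$, the steps occur at $E=2\nu,3\nu,4\nu,\dots$

**Table 1.** Orders of the least residual rates for $r=2$, under the conditions of Theorem 4(a).

| $x$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ | $(5,6)$ |
|---|---|---|---|---|---|---|
| Fuel, in units of $D$ | $1$ | $\rho^{-1}$ | $\rho^{-2}$ | $\rho^{-3}$ | $\rho^{-4}$ | $\rho^{-5}$ |
| Chattering, in units of $D^{3/2}\sigma^{-1/2}$ | $1$ | $\rho^{-1/2}$ | $\rho^{-3/2}$ | $\rho^{-2}$ | $\rho^{-3}$ | $\rho^{-7/2}$ |

### 4.2. Fuel and Chattering with One Controller

The controller designed for chattering also lies on the optimal fuel curve.

**Proposition 2.** *Let $r\ge2$. Under the assumptions of Theorem 3, the controller built for $m=r+1$ also satisfies*
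$$J_r(u;T)\le C(N+1)\lambda^{r-1}J_r^\star(d;T)+C\sigma K^r\lambda^{-(kr+i)}T+C\sigma K^{r-1}.$$

*Proof.* Estimate (10) also holds with $r$ in place of $m$ and with polynomials of degree less than $r$. Hence (11) holds with $r$ in place of $m$. Repeat Steps 4 and 5 with $\nabla^r$. Only the first term of (12) needs a new bound. Put
$$\Lambda(t)=\sum_{s\le2L}\frac1s\int_{t-s}^t|v|,\qquad\text{so that}\qquad\sum_{t\le T}\Lambda(t)\le C\log(4L)\,J_r(v;T).$$
By the fuel version of (10), that term is always at most $C\sigma\tau_{\ell+1}^{-r}+C\Lambda(t)$.

If $I_t$ contains no reset, the term equals the constant $p^{(r)}$, where $p$ is the stored polynomial. It is zero before the first reset. Otherwise, let $p$ have been stored at time $t'$ with scale $s'$. It fits $f$ within $(1+2\delta)\sigma$ at all samples of $[t'-s',t]$. Let $s$ be the largest power of two not exceeding $\min(L,t-t'+s')$. The fuel version of (10) and Lagrange interpolation on $[t-s,t]$ give
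$$|p^{(r)}|\le C\sigma s^{-r}+C\Lambda(t).$$

If $s<L$, the window $[t'-2s',t']$ is non-flat, has length at most $2s$, and ends within $2s$ of $t$. For each $s$, this occurs at no more than $CsM(2s)$ times $t$. By (11), the corresponding terms $\sigma s^{-r}$ sum to at most $CJ_r(v;T)$. The terms with $s=L$ sum to at most $\sigma L^{-r}(T+1)$, and $L^{-r}\le\tau_1^{-r}\lambda^{-i}$. Since $\log(4L)\le C(N+1)\lambda^{r-1}$, the claim follows. ∎

For fixed non-integer $x$, Theorem 4(a) shows that this fuel rate is optimal up to a constant factor at its multiplier $\rho=C(N+1)\lambda^{r-1}$.

## 5. Conclusions

For the integrator chain and the two circular-orbit models, bounded sensor noise imposes a positive residual rate of chattering and of fuel on every deterministic causal controller with bounded error. For large $\rho$ and slow orbital dynamics, that rate follows a staircase in the tolerance, and one adaptive controller attains it for both costs. For the integrator chain, this replaces the polynomial trade-off of linear feedback by an exponential one.

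These results are scaling laws for linear error dynamics and worst-case noise. The constants have not been optimized, no simulations are reported, and the controller's memory grows like $\lambda^{k+i}$. Capture from large errors and minimum-thrust limits are not treated. The sharp rate remains open at integer $x$, for small $\rho$, and when the slowest layer is slower than the orbital motion.

## References

[1] M. Mancini, G. A. Tataru, S. Satoh, E. Capello, Adaptive sliding mode formation control for space interferometer missions, *Control Eng. Pract.* (2026) 107025; arXiv:2609.24693.

[2] T. Ito et al., SILVIA: Ultra-precision formation flying demonstration for space-based interferometry, *Publ. Astron. Soc. Japan* (2025).

[3] J.-J. Slotine, S. S. Sastry, Tracking control of non-linear systems using sliding surfaces, with application to robot manipulators, *Int. J. Control* 38 (1983).

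[4] M.-S. Chen, Y.-R. Hwang, M. Tomizuka, A state-dependent boundary layer design for sliding mode control, *IEEE Trans. Autom. Control* 47 (2002).

[5] A. Levant, Chattering analysis, *IEEE Trans. Autom. Control* 55 (2010).

[6] I. Boiko, L. Fridman, Analysis of chattering in continuous sliding-mode controllers, *IEEE Trans. Autom. Control* 50 (2005).

[7] V. Utkin, A. Poznyak, Y. Orlov, A. Polyakov, Conventional and high order sliding mode control, *J. Franklin Inst.* 357 (2020).

[8] M. Zapf, B. Andritsch, L. Fridman, M. Horn, Implicit discretization of PID-like sliding-mode control with third-order output accuracy, arXiv:2611.17863.

[9] R. Seeber, H. Haimovich, Optimal robust exact differentiation via linear adaptive techniques, arXiv:2111.12638; and Deterministically optimal robust exact differentiators of arbitrary order, arXiv:2609.15564.

[10] C. Y. Kaya, Optimal control of the double integrator with minimum total variation, arXiv:1901.00491.

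[11] G. Shi, Y. Lin, S.-J. Chung, Y. Yue, A. Wierman, Online optimization with memory and competitive control, arXiv:2002.05318.

[12] G. Goel, B. Hassibi, Competitive control, arXiv:2107.13657.

[13] K. Yi, Q. Zhang, Multidimensional online tracking, *ACM Trans. Algorithms* 8 (2012).

[14] O. V. Lepski, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* 35 (1990).

[15] A. Goldenshluger, A. Nemirovski, On spatially adaptive estimation of nonparametric regression, *Math. Methods Statist.* 6 (1997).

[16] D. Ho, H. M. Le, J. Doyle, Y. Yue, Online robust control of nonlinear systems with large uncertainty, *AISTATS* (2021).

[17] I. J. Schoenberg, *Cardinal Spline Interpolation*, SIAM, 1973.
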